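# Sharp Logarithmic Rates for Grid Approximations of Extremal Probabilities under Uniform Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest probability of a compact event in $[0,1]^d$, over all distributions with uniform marginals, is a limit of finite linear programmes on grids. We determine how slow this convergence can be for events of finite description. Fix $d\ge2$ and use the dyadic grid with $N$ intervals on each axis. The worst error over unions of $n\ge5$ simplices has exact order $\min\{1,\log n/\log N\}$. For each fixed compact subanalytic event the error is $o(1/\log N)$, and this cannot be improved: any prescribed rate that is $o(1/\log N)$ is exceeded, along a subsequence, by a planar event made of eleven segments and two parabolic arcs. Both lower bounds hold for all grids of intervals, including grids adapted to the event. For a fixed finite union of convex bodies, the error is at most a constant times a negative power of $N$.

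## 1 Introduction

Fix $d\ge2$ and let $K:=[0,1]^d$. Write $\lambda$ for Lebesgue measure, and let $\mathcal D$ be the set of Borel probability measures on $K$ whose coordinate marginals are uniform. For a bounded Borel function $F$ and a Borel set $G\subseteq K$, put
$$V(F):=\sup_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}[F],\qquad V(G):=V(\mathbf 1_G).\tag{1}$$

A *grid* $\mathcal P$ is a product of $d$ finite partitions of $[0,1]$ into intervals. Let $E_{\mathcal P}(G)$ be the union of the cells that meet $G$. Then $V(E_{\mathcal P}(G))$ is the value of a finite linear programme in the cell masses, and it bounds $V(G)$ from above. Write $E_m(G)$ for this cover when the grid is dyadic with mesh $2^{-m}$. The errors of interest are
$$\Delta_m(G):=V(E_m(G))-V(G),\qquad \underline\Delta_m(G):=\inf_{\mathcal P}V(E_{\mathcal P}(G))-V(G),$$
where the infimum runs over all grids with at most $2^m$ intervals on each axis. Thus $0\le\underline\Delta_m\le\Delta_m$.

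Salako and Muhammad (2026, Theorem 3.4(c) and Appendix P) approximate (1) by the dyadic programmes. They prove that $\Delta_m(G)\to0$ for compact $G$, without a rate. Their Proposition 2.6, which builds on Lavine, Wasserman and Wolpert (1991), bounds the error by the oscillation of the objective on a cell. For an indicator, that bound generally gives no information. Côté and Wang (2026) study $V$ as the *upper copula capacity*. They establish its continuity from above on closed sets and evaluate it on planar convex sets and certain simplices. We know of no earlier rate for general polyhedral or semialgebraic events.

There are three contributions.

**i)** The worst value of $\Delta_m$ over unions of $n\ge5$ simplices has order $\min\{1,(\log n)/m\}$, with constants depending only on $d$. The same holds for $\underline\Delta_m$. In particular, accuracy $\varepsilon$ for all unions of five segments requires $2^{\Theta(1/\varepsilon)}$ intervals per axis.

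**ii)** Every compact subanalytic event has $\Delta_m=o(1/m)$. No faster rate holds throughout even one explicit two-parameter family of planar semialgebraic events.

**iii)** The $o(1/m)$ bound extends to ratios of expectations of bounded, suitably semicontinuous subanalytic functions, with denominator bounded away from zero. For a finite union of convex bodies, $\Delta_m$ decays geometrically.

Section 2 states the upper and lower bounds. Section 3 applies them to fractional objectives and tail probabilities. Section 4 interprets the results and records their limits. Longer proofs are in the appendices.

## 2 Methodology

The upper bounds come from smoothing an optimal dual solution at many scales at once. The lower bounds come from interval maps for which a small rounding error creates a long chain of improving mass exchanges.

### 2.1 Upper Bounds by Averaging over Scales

For $0<h<1$ and $\mathbf z\in K$, define
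$$F^h(\mathbf z):=\sup\{F(\mathbf x):\mathbf x\in K,\ \|\mathbf x-\mathbf z\|_\infty\le h\}.$$
Let $G^h$ be the corresponding neighbourhood of a compact set $G$. If $h=2^{-m}$, then $E_m(G)\subseteq G^h$.

**Proposition 2.1 (Smoothly parametrised objectives).** Let $\mathcal M$ be a compact Riemannian manifold without boundary, of dimension $k\ge1$. Let $\Gamma$ be a finite family of smooth maps $\gamma=(\gamma_0,\dots,\gamma_d):\mathcal M\to[0,1]^{d+1}$, and put
$$F(\mathbf x):=\max\bigl(\{0\}\cup\{\gamma_0(t):\gamma\in\Gamma,\ (\gamma_1(t),\dots,\gamma_d(t))=\mathbf x\}\bigr).$$
Assume that $|\nabla\gamma_i|\le1$ for all $i$, and that every $\gamma_i\circ\exp_t$ has Hessian of norm at most $B$ on the unit ball. Assume also that there are $c\in(0,1]$ and nonempty finite sets $Z_i\subseteq[0,1]$ such that
$$|\nabla\gamma_i(t)|\ge c\operatorname{dist}(\gamma_i(t),Z_i)\qquad(\gamma\in\Gamma,\ t\in\mathcal M,\ 1\le i\le d).\tag{2}$$
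Then, with $C=C(d,k,B,c)$,
$$V(F^h)-V(F)\le \frac{C}{\log(1/h)}\sum_{i=1}^d\log(2|Z_i|).$$
Moreover, $V(F^h)-V(F)=o(1/\log(1/h))$ as $h\to0$.

*Proof.* See Appendix A. ∎

Simplices below are closed, have real vertices, and may have any dimension.

**Theorem 2.2 (Polyhedral and subanalytic events).**

**(a)** If $G\subseteq K$ is a union of $n$ simplices, then $\Delta_m(G)\le C_d\log(2n)/m$ for all $m\ge1$.

**(b)** If $F:K\to\mathbb R$ is bounded and upper semicontinuous, with subanalytic graph, then $V(F^h)-V(F)=o(1/\log(1/h))$. In particular, $\Delta_m(G)=o(1/m)$ for every compact subanalytic $G\subseteq K$.

*Proof.* See Appendix B. ∎

**Remark:** The constant in (a) does not depend on lengths, angles or slopes. Part (b) includes all compact semialgebraic events.

**Proposition 2.3 (Solid events).** Let $G$ be compact and let $A\ge1$ be an integer. Suppose that, for all large $m$, every level-$m$ dyadic cell meeting $G$ lies within $A$ cells, in each coordinate, of a level-$m$ cell contained in $G$. Then
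$$\Delta_m(G)=O\bigl((1-\tfrac1{8A+2})^m\bigr).$$
Every finite union of compact convex sets with nonempty interiors satisfies the hypothesis for some $A$.

*Proof.* See Appendix C. ∎

### 2.2 Events Generated by Maps with Two Exits

**Definition 2.4.** Partition $[0,1]$ into three intervals $M,H_0,H_1$, and call $H_0,H_1$ the *exits*. Let $T:M\to[0,1]$ have finitely many continuous, strictly monotone branches. The event $G_T\subseteq[0,1]^2$ is the closure of
$$\{(x,x):x\in M\}\ \cup\ \{(x,Tx):Tx\notin H_0\}\ \cup\ \{(Tx,x):Tx\notin H_1\}.$$
For $d>2$, we use its image under $(x,y)\mapsto(x,y,\dots,y)$.

**Proposition 2.5 (Gain from rounding).** Let $J_1,\dots,J_r\subseteq[0,1]$ be disjoint intervals of length at most $\rho$. For $\nu\in\{0,1\}$, let $I_{i,\nu}\subseteq J_i$ be Borel sets of measure $\eta|J_i|$, and put $S_\nu:=\bigcup_iI_{i,\nu}$. Suppose that, for some integer $t\ge1$ and some $A\ge1$:

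1. every point of $S_\nu$ first leaves $M$ at time $t$, landing in $H_\nu$;
2. $T^s_\#(\lambda|_{S_\nu})\le A\lambda$ for $0\le s\le t$.

Then
$$\underline\Delta_m(G_T)\ge\frac\eta A\Bigl(\sum_i|J_i|-2^m\rho\Bigr).$$

*Proof.* See Appendix D. ∎

### 2.3 Sharpness

Let $\mathcal G_{d,n}$ be the family of unions of at most $n$ simplices in $K$.

**Theorem 2.6 (Exact worst-case order).** There is an absolute constant $c_0>0$ such that, for $d\ge2$, $n\ge5$ and $m\ge1$,
$$c_0\min\Bigl\{1,\frac{\log n}m\Bigr\}\le\sup_{G\in\mathcal G_{d,n}}\underline\Delta_m(G)\le\sup_{G\in\mathcal G_{d,n}}\Delta_m(G)\le C'_d\min\Bigl\{1,\frac{\log n}m\Bigr\}.$$
Furthermore, for every $\kappa>0$ there is a union $G$ of five segments with rational endpoints such that $\inf_m2^{\kappa m}\underline\Delta_m(G)>0$.

*Proof.* See Appendix E. ∎

**Remark:** The displayed bounds also hold when only full-dimensional simplices are allowed. Each segment is a decreasing intersection of such simplices, and $V$ is continuous from above on compact sets.

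The event realising the worst case depends on $m$. The next theorem uses a single event.

**Theorem 2.7 (The rate $o(1/m)$ is optimal).** For every positive sequence $\varepsilon_m\to0$, there is a compact set $G\subseteq[0,1]^2$, consisting of eleven segments and two parabolic arcs, such that
$$\underline\Delta_m(G)\ge\varepsilon_m/m\quad\text{for infinitely many }m.$$

*Proof.* See Appendix F. ∎

## 3 Applications

### 3.1 Fractional Objectives with Discontinuities

Let $\mathcal D^{(m)}$ consist of the probability measures that give mass $2^{-m}$ to each level-$m$ coordinate strip. Put
$$\phi^*:=\inf_{\mathcal D}\frac{\mathbb E[f]}{\mathbb E[g]},\qquad \phi_m:=\inf_{\mathcal D^{(m)}}\frac{\mathbb E[f]}{\mathbb E[g]}.$$
For uniform marginals, the next result replaces the vanishing-oscillation hypothesis of Salako and Muhammad (2026, Proposition 2.6) by one that permits jumps inside cells.

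**Corollary 3.1.** Let $f,g:K\to[0,\infty)$ be bounded with subanalytic graphs. Suppose that $f$ is lower semicontinuous, $g$ is upper semicontinuous, and $\inf g>0$. Then $0\le\phi^*-\phi_m=o(1/m)$. No faster rate holds for all such $f,g$.

*Proof.* The Dinkelbach difference $F:=\phi^*g-f$ is upper semicontinuous and has $V(F)=0$. Given $\mathbb Q\in\mathcal D^{(m)}$, spread each cell's mass uniformly over that cell. The resulting measure lies in $\mathcal D$, so $\mathbb E_{\mathbb Q}[F]\le V(F^h)$ for $h=2^{-m}$. Hence $\phi^*-\phi_m\le V(F^h)/\inf g$, and Theorem 2.2(b) applies. For sharpness, take $f=1-\mathbf 1_G$ and $g=1$ with $G$ from Theorem 2.7. ∎

### 3.2 Threshold Sensitivity of Worst-Case Tail Probabilities

Worst-case Value-at-Risk for a loss $S:K\to\mathbb R$ is found by inverting $W(s):=V(\{S\ge s\})$.

**Corollary 3.2.** If $S$ is continuous and subanalytic, then for each $s$,
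$$W(s-\delta)-W(s)=o(1/\log(1/\delta))\quad\text{as }\delta\downarrow0.$$
No faster rate holds for all Lipschitz semialgebraic losses on $[0,1]^2$.

*Proof.* Put $G:=\{S\ge s\}$. If $G$ is empty, the difference vanishes for small $\delta$. Otherwise, Łojasiewicz's inequality (Bierstone and Milman, 1988, Section 6) gives $C,\kappa>0$ with $\operatorname{dist}(\mathbf x,G)\le C((s-S(\mathbf x))^+)^\kappa$. Apply Theorem 2.2(b) with $h=C\delta^\kappa$. For sharpness, take $s=0$ and $S=-\operatorname{dist}_\infty(\cdot,G)$ with $G$ from Theorem 2.7. ∎

## 4 Discussion: Interpretation and Extensions

The logarithm comes from the length of the improving chains. A rounding error of size $2^{-m}$ becomes visible after about $m$ doublings. A chain that exploits it therefore occupies about $m$ units of marginal capacity for each unit of probability gained. With $n$ segments, each step can expand by a factor of order $n$, which accounts for the factor $\log n$.

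Several ingredients have older origins. Averaging over scales is a Følner-type argument for the group of dilations. Sensitivity of an orbit's eventual exit to rounding was studied by Grebogi, McDonald, Ott and Yorke (1983). Nesting almost invariant intervals goes back to Johnson (1987), and rescaling a return map to a quadratic model is standard in bifurcation theory (Palis and Takens, 1993).

The slow rates do not affect the sum-threshold events in Corollary 3.5 of Salako and Muhammad. Those events are monotone, and translating a measure by $\pm2^{-m}(1,\dots,1)$ gives $\Delta_m\le d2^{-m}$.

Theorem 2.7 uses real parameters and curved arcs, and its bound holds along a subsequence. We do not know whether a single *polyhedron* can fail every power rate. Theorem 2.6 shows only that no exponent works for all polyhedra.

## Appendix A: Proof of Proposition 2.1

*Step 1: optimal potentials.* For upper semicontinuous $F:K\to[0,1]$, Kellerer's (1984) duality theorem states that $V(F)$ is the infimum of $\sum_i\int_0^1\varphi_i$ over bounded Borel functions satisfying
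$$\sum_i\varphi_i(x_i)\ge F(\mathbf x)\quad\text{for all }\mathbf x\in K.\tag{3}$$
Since $\sum_i\inf\varphi_i\ge0$, adding constants with sum zero makes every $\varphi_i$ nonnegative. Truncation at $1$ then preserves (3). By Mazur's lemma, suitable convex combinations of the tails of a minimising sequence converge almost everywhere. Their pointwise upper limits satisfy (3). So the infimum is attained by functions $\varphi_i$ with values in $[0,1]$. Extend them by zero to $\mathbb R$.

Let $\mathbf U$ be uniform on the unit ball of $\mathbb R^k$, and define
$$u_i(y,s):=\mathbb E\,\varphi_i(y+e^{-s}U_1).$$
The density of $U_1$ is bounded and unimodal, so
$$|u_i(y,s)-u_i(y',s)|\le Ce^s|y-y'|.\tag{4}$$
At every Lebesgue point, $u_i(y,s)\to\varphi_i(y)$ as $s\to\infty$.

*Step 2: linearisation.* Fix $\gamma$, $t$ and $i\ge1$. Put $x_i:=\gamma_i(t)$, and suppose that $\sigma:=|\nabla\gamma_i(t)|>0$. We claim that, for $0<r\le1$,
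$$\mathbb E\,\varphi_i\bigl(\gamma_i(\exp_t r\mathbf U)\bigr)\le\mathbb E\,\varphi_i(x_i+\sigma rU_1)+Cr/\sigma.\tag{5}$$

Choose orthonormal coordinates with the gradient along the first axis, and put
$$w(\mathbf v):=\frac{\gamma_i(\exp_t r\mathbf v)-x_i}{\sigma r}.$$
On the unit ball, $w-v_1$ and its gradient are bounded by $\varepsilon:=Br/\sigma$. We may assume $\varepsilon\le\frac12$, since otherwise (5) is trivial.

The map $\mathbf v\mapsto(w(\mathbf v),v_2,\dots,v_k)$ is then injective and has Jacobian at least $1-\varepsilon$. Its image lies in the ball of radius $1+\varepsilon$. Changing variables bounds the left side of (5) by
$$(1-\varepsilon)^{-1}\bigl[\mathbb E\,\varphi_i(x_i+\sigma rU_1)+(1+\varepsilon)^k-1\bigr],$$
which proves the claim.

*Step 3: potentials for $F^h$.* Put $L:=\frac15\log(1/h)$ and $\varrho_i(y):=\frac c2\operatorname{dist}(y,Z_i)$. Let $\omega_i(y)\in[0,1]$ be the oscillation of $u_i(y,\cdot)$ on $[2L,\infty)$. Define nonnegative functions on $[0,1]$ by
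$$\widetilde\varphi_i(y):=\frac1L\int_{2L}^{3L}u_i(y,s)\,ds+\frac{\omega_i(y)+\mathbf 1\{\varrho_i(y)<e^{-L}\}}{L}\log\frac1{\varrho_i(y)}+C_1e^{-L}.$$
We show that $\sum_i\widetilde\varphi_i(z_i)\ge F^h(\mathbf z)$ when $C_1$ is large enough. It suffices to bound this sum below by $\gamma_0(t)$ whenever $|z_i-\gamma_i(t)|\le h$ for all $i\ge1$.

If some $\varrho_i(z_i)<e^{-L}$, then $\widetilde\varphi_i(z_i)\ge1$ and there is nothing to prove. Otherwise $\operatorname{dist}(z_i,Z_i)\ge2h$ for all $i$, so (2) gives $|\nabla\gamma_i(t)|\ge\varrho_i(z_i)$. Hence
$$0\le\tau_i:=\log\frac1{|\nabla\gamma_i(t)|}\le\log\frac1{\varrho_i(z_i)}\le L.$$

For $s\in[2L,3L]$, apply (3) at the point parametrised by $\exp_t(e^{-s}\mathbf U)$ and take expectations. By (5), (4) and $|\nabla\gamma_0|\le1$,
$$\gamma_0(t)\le\sum_iu_i(z_i,s+\tau_i)+Ce^{-L}.$$
Here we used $e^{-s+\tau_i}\le e^{-L}$ and $e^{s+\tau_i}h\le e^{-L}$.

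Now average over $s\in[2L,3L]$. Removing the shift $\tau_i$ changes the $i$-th average by
$$\frac1L\int_0^{\tau_i}\bigl[u_i(z_i,3L+s)-u_i(z_i,2L+s)\bigr]ds,$$
whose absolute value is at most $\tau_i\omega_i(z_i)/L$. This gives the required inequality.

*Step 4: integration.* Since $\int_0^1u_i(y,s)\,dy\le\int_0^1\varphi_i$, weak duality gives
$$L\,[V(F^h)-V(F)]\le\sum_i\int_0^1\bigl(\omega_i+\mathbf 1\{\varrho_i<e^{-L}\}\bigr)\log\frac1{\varrho_i}\,d\lambda+dC_1Le^{-L}.$$
The estimate $\lambda(\varrho_i<r)\le4|Z_i|r/c$ yields
$$\int_0^1\log(1/\varrho_i)\,d\lambda\le1+\log(4|Z_i|/c).$$
This proves the uniform bound. As $L\to\infty$, each integrand tends to zero almost everywhere, so dominated convergence proves the second assertion. ∎

## Appendix B: Proof of Theorem 2.2

**(a)** List the vertices of a simplex as $\mathbf v_0,\dots,\mathbf v_d$, with repetitions if necessary. On the unit sphere $S^d$, put $\gamma_0:=1$ and $\gamma_i(t):=\sum_lt_l^2v_{l,i}$. These maps parametrise the simplex, and
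$$|\nabla\gamma_i(t)|^2=4\sum_lt_l^2\bigl(v_{l,i}-\gamma_i(t)\bigr)^2.$$
The sum is the variance of a $[0,1]$-valued random variable, so $|\nabla\gamma_i|\le1$.

Let $Z_i$ contain the $i$-th coordinates of all vertices of all $n$ simplices. The same formula gives (2) with $c=1$, and $|Z_i|\le(d+1)n$. The Hessian bound depends only on $d$. Proposition 2.1 applies with $F=\mathbf 1_G$ and $h=2^{-m}$.

**(b)** Normalise $F$ to take values in $[0,1]$. The set $\{(y,\mathbf x):0\le y\le F(\mathbf x)\}$ is compact and subanalytic. Hironaka's uniformisation theorem (Bierstone and Milman, 1988, Theorem 0.1) states that a closed subanalytic set is the image of a real analytic manifold under a proper real analytic map. Our set is therefore $\gamma(\mathcal M)$, with $\mathcal M$ compact and $\gamma$ analytic.

Multiply the components of $\mathcal M$ by circles to give them a common positive dimension. Choose a metric for which $|\nabla\gamma_i|\le1$. Łojasiewicz's gradient inequality gives, near each $t_0$, a constant $c>0$ with
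$$|\nabla\gamma_i(t)|\ge c|\gamma_i(t)-\gamma_i(t_0)|.$$
A finite cover yields (2), with $Z_i$ the set of values at the centres. Proposition 2.1 applies. ∎

## Appendix C: Proof of Proposition 2.3

Take optimal potentials $\varphi_i$ for $\mathbf 1_G$, as in Appendix A. Let $\varphi_{i,m}$ equal the infimum of $\varphi_i$ on each level-$m$ dyadic interval. Writing $\operatorname{Var}$ for total variation on $[0,1]$, put
$$a_m:=\sum_i\int_0^1(\varphi_i-\varphi_{i,m}),\qquad b_m:=2^{-m}\sum_i\operatorname{Var}(\varphi_{i,m}).$$
The difference $\varphi_{i,m+1}-\varphi_{i,m}$ is a nonnegative level-$(m+1)$ step function. Its variation is at most $2^{m+2}$ times its integral, so
$$b_{m+1}\le\tfrac12b_m+2(a_m-a_{m+1}).\tag{6}$$

Replace each value of $\varphi_{i,m}$ by the maximum over the intervals within $A$ places. The sum of the integrals increases by at most $2Ab_m$. For large $m$, the hypothesis makes these new functions feasible potentials for $E_m(G)$. Consequently,
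$$\Delta_m(G)+a_m\le2Ab_m.$$
Thus $w_m:=b_m+2a_m$ satisfies $w_m\le(4A+1)b_m$. By (6),
$$w_{m+1}\le w_m-\tfrac12b_m\le\bigl(1-\tfrac1{8A+2}\bigr)w_m.$$
Since $\Delta_m\le2Aw_m$, the estimate follows.

Finally, suppose a convex subset of $K$ contains a cube of side $r$. Shrinking that cube towards any point of the set gives a cube of side $2^{1-m}$ inside the set, within sup-norm distance $2^{1-m}/r$ of the point. This cube contains a level-$m$ cell, which proves the last assertion. ∎

## Appendix D: Proof of Proposition 2.5

*Step 1: the original problem.* Let $\mathcal B$ be the Borel set of points whose orbits end in $H_0$, including $H_0$ itself. Taking the closure in Definition 2.4 adds only finitely many points, which carry no mass under $\mathcal D$.

Every other point $(x,y)\in G_T$ has $x\notin H_1$ and $y\notin H_0$. It also satisfies $x\in\mathcal B\iff y\in\mathcal B$. Hence either $y\in M\cap\mathcal B$ or $x\in M\setminus\mathcal B$. It follows that $V(G_T)\le\lambda(M)$.

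*Step 2: the grid problem.* Fix a grid $\mathcal P$ with at most $2^m$ intervals on its first axis. Discard each $J_i$ that is not contained in one of these intervals. At most $2^m$ are discarded.

For every remaining $i$, couple $A^{-1}\lambda|_{I_{i,0}}$ with $A^{-1}\lambda|_{I_{i,1}}$. Let $\pi$ be the sum of these couplings, and let $\mu_0,\mu_1$ be its marginals. Its mass satisfies
$$\|\pi\|\ge\frac\eta A\Bigl(\sum_i|J_i|-2^m\rho\Bigr).$$
Each coupled pair $(x,x')$ shares a cell with $(x',x')\in G_T$. So $\pi$ is concentrated on $E_{\mathcal P}(G_T)$.

Put $\mu_\nu^s:=T^s_\#\mu_\nu$ for $0\le s\le t$. Each of these measures is at most $\lambda$. They live on pairwise disjoint sets, distinguished by the exit and the time remaining before it. Therefore
$$\mu:=\lambda|_M-\sum_{s<t}(\mu_0^s+\mu_1^s)\ge0.$$
The measure
$$\pi+\sum_{s<t}(T,\mathrm{id})_\#\mu_0^s+\sum_{s<t}(\mathrm{id},T)_\#\mu_1^s+(\mathrm{id},\mathrm{id})_\#\mu$$
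is concentrated on $E_{\mathcal P}(G_T)$ and has mass $\lambda(M)+\|\pi\|$. Its marginals are $\lambda|_M+\mu_0^t$ and $\lambda|_M+\mu_1^t$, both at most $\lambda$. Adding the normalised product of the two deficits completes it to a member of $\mathcal D$. Together with Step 1, this proves the bound for $d=2$.

For $d>2$, Step 1 follows by projection. In Step 2, push the measure forward by $(x,y)\mapsto(x,y,\dots,y)$. This is valid because only the first axis was used for rounding. ∎

## Appendix E: Proof of Theorem 2.6

The upper bound is Theorem 2.2(a), together with $\Delta_m\le1$.

For the lower bound, take integers $s,t\ge1$ and $k\ge3$, and put $\varepsilon:=2^{-k}$. Let
$$H_0=[0,\varepsilon),\qquad H_1=[1-\varepsilon,1],\qquad T(x)=2^sx\bmod1.$$
Then $G_T$ is a union of at most $2^{s+1}+1$ segments with rational endpoints. Write $x=0.x_1x_2\ldots$ in binary, ignoring dyadic rationals. The $j$-th iterate lies in $H_\nu$ exactly when the digits $x_{js+1},\dots,x_{js+k}$ all equal $\nu$.

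Put $L:=st$. Let the $J_i$ be the dyadic intervals of length $2^{1-L}$ with the following property: whenever $js+k\le L$, the digits $x_{js+1},\dots,x_{js+k-1}$ are not all equal. There are at most $t$ such conditions, and each fails on a set of measure $4\varepsilon$. Define
$$I_{i,\nu}:=\{x\in J_i:x_L=1-\nu,\ x_{L+1}=\dots=x_{L+k}=\nu\}.$$

For $j<t$, the $j$-th block of $k$ digits either falls under one of the conditions or contains both $x_L$ and $x_{L+1}$. In either case it is not constant. So the points of $I_{i,\nu}$ exit into $H_\nu$ at time $t$. Multiplication modulo one preserves $\lambda$, and Proposition 2.5 applies with $A=1$ and $\eta=\varepsilon/2$:
$$\underline\Delta_m(G_T)\ge\frac\varepsilon2\Bigl(\sum_i|J_i|-2^{m+1-st}\Bigr).\tag{7}$$

Choose $s:=\lfloor\log_2((n-1)/2)\rfloor$ and $t:=\lceil(m+3)/s\rceil$. Choose $k$ so that $1/(16t)<\varepsilon\le1/(8t)$. The union bound gives $\sum_i|J_i|\ge\frac12$, and hence
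$$\underline\Delta_m(G_T)\ge\frac1{128t}\ge\frac1{640}\min\{1,s/m\}.$$
Since $s$ is comparable to $\log n$, the first assertion follows.

For the second, fix $s=1$ and $\varepsilon\le1/16$, and take $t=2m+4$. The conditions defining the $J_i$ are increasing events in the independent bits $x_j+x_{j+1}\bmod2$. Increasing events under a product measure are positively correlated (Harris, 1960), so $\sum_i|J_i|\ge(1-4\varepsilon)^t$. This is at least twice $2^{m+1-t}$. By (7),
$$\underline\Delta_m(G_T)\ge\tfrac\varepsilon4(1-4\varepsilon)^{2m+4}.$$
Take $\varepsilon$ small enough that $(1-4\varepsilon)^2\ge2^{-\kappa}$. ∎

## Appendix F: Proof of Theorem 2.7

Put $M=[0,\frac23)$, $H_0=[\frac23,\frac56)$ and $H_1=[\frac56,1]$. Set $p=\frac27$, $q=\frac13$ and $c=\frac7{12}$. Let $\ell(x):=2-6x$, an affine map that fixes $p$. For $\theta=(a,b)\in\Theta:=(\frac14,\frac13)^2$, define
$$T_\theta(x):=\begin{cases}6x,&0\le x<\frac16,\\ \ell(x),&\frac16\le x<\frac13,\\ b-(x-q)^2,&\frac13\le x<\frac12,\\ a+\min\{x-c,\,2(c-x)\},&\frac12\le x<\frac23.\end{cases}$$
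The event $G_\theta:=G_{T_\theta}$ consists of two parabolic arcs and eleven segments: one on the diagonal, six in the graph and four in the transposed graph. The first two branches give
$$T_\theta^l(q-6^{-l}x)=x\qquad(0<x<1,\ l\ge1).\tag{8}$$

Call $x$ *regular for $n$ steps* if $x,\dots,T_\theta^{n-1}x$ lie in $M\setminus\{0,\frac16,q,\frac12,c\}$. Near such a point, $T^n_\theta x$ is smooth in $(x,\theta)$ and has nonzero $x$-derivative.

Call a parameter *free* if, for some $n_1,n_2\ge0$:

- $a$ and $b$ are regular for $n_1$ and $n_2$ steps, respectively;
- the map $\xi(\theta):=(T_\theta^{n_1}a,T_\theta^{n_2}b)$ has value $(p,p)$ and invertible derivative at that parameter.

The parameter $(p,p)$ is free, with $n_1=n_2=0$.

**Lemma F.1.** Let $U\subseteq\Theta$ be an open set containing a free parameter. There is $\kappa>0$ such that, for infinitely many $m$, some free parameter in $U$ has a neighbourhood on which $\underline\Delta_m(G_\theta)\ge\kappa/m$.

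The theorem follows from the lemma. Start with $U_0=\Theta$. Given $U_i$, apply the lemma and choose $m_{i+1}>m_i$ so large that $\varepsilon_{m_{i+1}}\le\kappa$. Let $U_{i+1}$ be a small neighbourhood of the resulting free parameter, with $\overline{U_{i+1}}\subseteq U_i$. Every $\theta$ in the nonempty intersection of the $U_i$ has $\underline\Delta_{m_i}(G_\theta)\ge\varepsilon_{m_i}/m_i$ for all $i\ge1$.

*Proof of Lemma F.1.* Let $\theta_*=(a_*,b_*)\in U$ be free, with associated $n_1,n_2,\xi$.

*Step 1: a rescaled return map.* For large $k$, choose $k_i\in\{k,k+1\}$ so that the maps $\Phi_i(x,\theta):=\ell^{k_i}(T_\theta^{n_i}x)$ have positive derivatives
$$\Lambda_1:=\partial_x\Phi_1(a_*,\theta_*),\qquad\Lambda_2:=\partial_x\Phi_2(b_*,\theta_*).$$
Both have order $6^k$. Wherever $\Phi_i$ takes a value in $(0,1)$, it equals $T_\theta^{n_i+k_i}$, because $\ell^{-1}((0,1))=(\frac16,\frac13)$.

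Put $\delta:=1/(\Lambda_1\Lambda_2)$. Introduce parameters $(\alpha,\beta)$ by
$$\Phi_1(a,\theta)=q+\delta\alpha,\qquad\Phi_2(b,\theta)=c+\Lambda_2\delta^2\beta.$$
Since $\xi$ is a local diffeomorphism, these equations define $\theta(\alpha,\beta)$ on any fixed bounded set once $k$ is large. As $k\to\infty$, this function tends to the constant $\theta_*$, and its derivatives tend to zero.

Define $R_1,R_2$ by
$$\Phi_1(a+\Lambda_2\delta^2y,\theta)=q+\delta R_1(y),\qquad \Phi_2(b+\delta^2y,\theta)=c+\Lambda_2\delta^2R_2(y).$$
Then $R_1(0)=\alpha$ and $R_2(0)=\beta$. Each $R_i'$ is the fixed smooth function $\partial_xT_\theta^{n_i}$, divided by its value at the base point and evaluated at arguments that tend smoothly to that point. Hence $R_1\to\alpha+y$ and $R_2\to\beta+y$ in $C^2$ on compact sets of $(y,\alpha,\beta)$.

Put $r:=n_1+n_2+k_1+k_2+2$. For $0\le y\le2$, composing the branches gives
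$$T_\theta^r(q+\delta y)=q+\delta g(y),\qquad g=\min\{g_+,g_-\},$$
where
$$g_+(y):=R_1(-2R_2(-y^2))\to\alpha-2\beta+2y^2,$$
$$g_-(y):=R_1(R_2(-y^2))\to\alpha+\beta-y^2.$$
We work near $(\alpha,\beta)=(1,\frac12)$. There $g_+$ is increasing and convex, $g_-$ is decreasing, and the two graphs cross at height exactly $\alpha$. The limiting map $\min\{2y^2,\frac32-y^2\}$ sends $[\frac12,1]$ twice onto itself, with slopes of modulus at least $\sqrt2$.

*Step 2: local coordinates.* Let $w$ be the fixed point of $g_+$ near $\frac12$, and set
$$u_1:=g_+(0),\qquad u_2:=g_-(\alpha)-w.$$
In the limiting family, both vanish at $(1,\frac12)$. At that point $du_1=d\alpha-2\,d\beta$ and $dw=-du_1$, so $du_2=-d\beta$. For large $k$, therefore, $(u_1,u_2)$ has a nondegenerate zero near $(1,\frac12)$.

Fix such a $k$. A small square about this zero, in the coordinates $(u_1,u_2)$, lies in $U$. Let $\psi_\pm$ denote the inverses of $g_\pm$. At values not exceeding $\alpha$, they are inverse branches of $g$. Taking $k$ large and the square small, we have $|\psi_\pm'|\le\frac34$ on $[w-\frac1{10},\alpha]$.

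*Step 3: a route to the exits.* For large $l$, let $Y,Y_0,Y_1,y_1$ be the images of $[\frac16,1]$, $\operatorname{int}H_0$, $\operatorname{int}H_1$, $p$ under $x\mapsto-6^{-l}x/\delta$. By (8), the set $q+\delta Y_\nu$ exits into $H_\nu$ after $l$ steps. Also, both $q+\delta y_1$ and $q+6\delta y_1$ reach $p$ along regular orbits.

Fix $l$ so that $(u_1,u_2)=(6y_1,0)$ lies inside the square. Since $6p>1$, we have $6y_1<\min Y$. Choose a small compact rectangle $\Omega$ about this parameter on which $u_1<\min Y$. From now on, constants, including those implicit in $\asymp$, may depend on $k,l,\Omega$, but not on the index $j$ introduced below.

On $\Omega$, convexity and $g_+(0)<0$ give $g_+(y)<y$ for $0\le y<w$. The map $\psi_+$ is smooth on $[\min Y,w]$ and takes values in $[y_*,w]$ for some constant $y_*>0$. Its iterates increase to $w$. By compactness, they enter $[w-\frac1{10},w]$ within a bounded number of steps, and thereafter they contract geometrically.

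Summing the variation of $\log\psi_+'$ along these iterates shows that $\psi_+^j$ has uniformly bounded distortion on $[\min Y,w]$. Thus, with $e_j:=\psi_+^j(y_1)-w<0$,
$$|\psi_+^{j+1}(Y_\nu)|\asymp|e_j|.\tag{9}$$
Moreover, $e_j\to0$ in $C^1(\Omega)$. Indeed, $\psi_+(w)=w$ at every parameter, so differentiating the recursion gives $|de_{j+1}|\le\frac34|de_j|+C|e_j|$ for large $j$.

*Step 4: new free parameters.* For large $j$, the intermediate value theorem gives a parameter $\theta_j$ in the interior of $\Omega$ with
$$u_1=6y_1,\qquad u_2=e_j.$$
At $\theta_j$, the orbit of $b$ reaches $q+6\delta y_1$ and then $p$. In the coordinate $y$, the orbit of $a$ visits
$$\alpha,\ \psi_+^j(y_1),\ \psi_+^{j-1}(y_1),\ \dots,\ y_1,$$
and then reaches $p$. Neither orbit meets $q$ or $c$, and both are regular.

The differentials of their endpoints with respect to the parameter are nonzero multiples of $du_1$ and $d(u_2-e_j)$. For the second, use the identity $g_+^j(\psi_+^j(y_1))=y_1$, which holds at all parameters. These differentials are independent for large $j$, so $\theta_j$ is free.

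*Step 5: an almost invariant interval.* Put $\eta:=|e_j(\theta_j)|$, which tends to zero as $j\to\infty$. On a small neighbourhood of $\theta_j$,
$$-u_2\asymp\eta,\qquad -e_j\asymp\eta,\qquad g_-(\alpha)<\min\psi_+^{j+1}(Y).$$
The last inequality holds at $\theta_j$ because $y_1<0<\min\psi_+(Y)$. Fix any parameter in this neighbourhood.

Let $w':=\psi_-(w)$ and $J:=[w,w']$. Then $0<\alpha-w'\le C\eta$. So $\psi_+(J)$ and $\psi_-(J)$ are disjoint, and they cover $J$ apart from a gap of length at most $C\eta$. Since $\psi_-\psi_+^{j+1}(Y)\subseteq(w',\alpha)$, this gap contains the intervals
$$I_\nu:=\psi_+\psi_-\psi_+^{j+1}(Y_\nu),\qquad\nu=0,1.$$
By (9), both have length of order $\eta$.

For a word $\sigma\in\{+,-\}^n$, let $\psi_\sigma$ be the corresponding composition, and put $J_\sigma:=\psi_\sigma(J)$. These intervals are disjoint. Uniform contraction and the $C^2$ bounds again give bounded distortion, so
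$$|J_\sigma|\le(\tfrac34)^n,\qquad|\psi_\sigma(I_\nu)|\ge C^{-1}\eta|J_\sigma|,\qquad\sum_\sigma|J_\sigma|\ge(1-C\eta)^n|J|.\tag{10}$$

*Step 6: the gain.* Choose subsets of the $\psi_\sigma(I_\nu)$ of measure exactly $C^{-1}\eta|J_\sigma|$, and return to the original coordinate $x=q+\delta y$. All chosen points exit at the same time $(n+j+3)r+l$, each through its designated exit.

It remains to check the density hypothesis of Proposition 2.5.

- At the $i$-th return, for $i\le n$, the density is at most $\sum_{\sigma\in\{+,-\}^i}|\psi_\sigma'|$. This is bounded, by disjointness and bounded distortion.
- During the next $j+3$ returns, each $I_\nu$ follows a single sequence of branches. Every one of these returns starts in $[y_*,2]$, and all but a bounded number are expanding. The densities therefore remain bounded.
- Between returns, the maps $T_\theta,\dots,T_\theta^r$ are at most two-to-one on $q+\delta[y_*,2]$, with derivatives bounded away from zero.
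- The last $l$ steps are injective and expanding.

So the hypothesis holds with a constant $A$ independent of $j$.

Take $n:=\lfloor1/(2C\eta)\rfloor$, with $C$ from (10), and $m:=\lfloor n/3\rfloor$. Then $\sum_\sigma|J_\sigma|\ge|J|/2$, and $|J|$ is close to $\frac12$. Also $2^m(\frac34)^n\to0$ as $j\to\infty$. Proposition 2.5 gives, for large $j$,
$$\underline\Delta_m(G_\theta)\ge\frac{\eta\,\delta}{CA}\Bigl(\frac{|J|}2-2^m\bigl(\tfrac34\bigr)^n\Bigr)\ge\frac\kappa m,$$
with $\kappa>0$ independent of $j$. Since $m\to\infty$ with $j$, the lemma follows. ∎
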